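\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Sb}{\bar{\mathcal S}}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Ec}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\convw}{\rightsquigarrow}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\allowdisplaybreaks

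\begin{document}

\title[Serial correlation in heavy-tailed LSFTS]{A Portmanteau-type test over all lags for heavy-tailed locally stationary functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The null distribution of the portmanteau statistic of B\"ucher, Dette and Heinrichs was derived for a fixed number of lags and for observations with moments of every order. We approximate it for any number of lags, assuming only $2+\delta$ moments of the observations and their lagged products, and geometrically decaying dependence. In this generality Gaussian approximation fails, and has to be corrected by an independent jump term. For independent curves with tail index $\kappa\in(2,4)$, the limit changes from Gumbel to Fr\'echet type at $(T\log T)^{\kappa/2-1}$ lags, where $T$ is the sample size. A multiplier bootstrap that leaves the jumps fixed gives a consistent test with exact asymptotic level in all regimes.
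\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Curves recorded one after another, such as daily trajectories of intraday returns, are now routinely analysed as functional time series. One of the first questions about such data is whether they are serially correlated. In financial applications two difficulties come together. The lag at which correlation may occur is unknown, and the data are heavy-tailed, with reported tail indices between two and five \citep{cont}.

For stationary curves, tests in the time domain were developed by \citet{gk}, \citet{hhr} and \citet{krs}, and tests in the frequency domain by \citet{zhang}, \citet{bcd} and \citet{cr}. \citet{bdh}, henceforth BDH, allow for local stationarity. Their statistic is the largest norm of the integrated sample autocovariances at the lags $1,\dots,H$. Their main result, Theorem~3.1, identifies its null limit as a maximum of norms of Gaussian elements, for fixed $H$ and under conditions on moments and cumulants of all orders.

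Several results allow the number of lags or the dimension to grow with the sample size $T$. For real-valued stationary series with more than four moments, \citet{xw} prove a Gumbel limit for the maximal deviation of the first $H=O(T^\eta)$ sample autocovariances, where $\eta<1$; see \citet{hm} for a related bootstrap test. \citet{bdw} treat a different statistic for locally stationary curves with an increasing number of lags, assuming exponential moments. \citet{cjqy} consider high-dimensional sub-Gaussian curves.

All of these procedures rest on Gaussian approximation. For maxima of sample means with $p$ moments, such approximations can fail once there are more than about $T^{p/2-1}$ coordinates \citep{zw,kp}. With $T-1$ lags this puts a barrier at four moments. The present paper describes the statistic of BDH on both sides of the barrier, assuming only that the observations and their lagged products have moments of some order $p>2$.
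\begin{enumerate}
\item Uniformly in $1\le H<T$, the statistic is approximated in distribution by $\max_{h\le H}\|G_h+A_h\|$. Here $A$ collects the large lagged products, and $G$ is Gaussian and \emph{independent} of $A$ (Theorem~\ref{thm:main}). For fixed $H$ we recover the limit of BDH.
\item For independent curves with Pareto-type tails we find the limit law in each regime of $H$. In particular, we determine exactly where the Gumbel limit ceases to hold (Theorem~\ref{thm:phase}).
\item One bootstrap test has exact asymptotic level for every choice of $H$. It needs neither symmetry, nor regular variation, nor knowledge of $p$ (Corollary~\ref{cor:test}).
\end{enumerate}
To our knowledge, these results are new even for real-valued series. Our dependence condition is of the geometric type used by \citet{bdw}, and is not implied by the cumulant condition of BDH.

Keeping large jumps and replacing small ones by a Gaussian term is a classical device \citep[e.g.][]{ar}. Point process methods for heavy-tailed autocovariances at fixed lags are due to \citet{dr}, and bootstraps that condition on the size of the extremes appear in \citet{cgt}. Our proof combines the smooth maximum and the interpolation of \citet{cck} with the resampling form of Stein's method of \citet{chat}. The additional step is Proposition~\ref{prop:key}, which shows that a data-dependent shift of arbitrary size decouples from the Gaussian part if each of its coordinates is sensitive to only a few innovations.

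Section~\ref{sec:math} sets up the hypotheses and the assumptions. The approximation, the limit laws and the bootstrap are presented in Section~\ref{sec:main}, and Section~\ref{sec:proofs} contains the proofs.

\section{Mathematical Preliminaries}\label{sec:math}

All Hilbert spaces are real and separable, and their norms are denoted by $\|\cdot\|$. We put $|Z|_q=(\ex\|Z\|^q)^{1/q}$ for a random element $Z$, and $\|x\|_H=\max_{1\le h\le H}\|x_h\|$ for a family $x=(x_h)$. The symbol $\otimes$ denotes the tensor product of functions or of operators, and $fg^*$ is the operator $\langle g,\cdot\rangle f$. The operator $\cov(U,V)=\ex[(U-\ex U)(V-\ex V)^*]$ has trace norm $\|\cov(U,V)\|_{\tr}\le|U|_2|V|_2$, and $\cov(U)=\cov(U,U)$. We write $e_w=\id_{[w,1]}\in L^2([0,1])$. Finally, $d_{BL}(U,V)$ is the supremum of $|\ex g(U)-\ex g(V)|$ over all $1$-Lipschitz functions $g$ with $|g|\le1$.

\subsection{Locally stationary time series}
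We observe centred random elements $X_{1,T},\dots,X_{T,T}$ of $L^2([0,1])$. They are \emph{locally stationary of order two} if there are centred stationary sequences $(X_t^{(u)})_{t\in\Z}$, $u\in[0,1]$, and a constant $C$ such that
\begin{equation}\label{eq:ls}
|X_{t,T}-X_t^{(u)}|_2\le C\big(|t/T-u|+1/T\big),\qquad 1\le t\le T,\ u\in[0,1].
\end{equation}
This is the notion used by BDH, who require order four. We set $\Sigma_u=\cov(X_0^{(u)})$ and $\mu_h(u)=\ex[X_0^{(u)}\otimes X_h^{(u)}]$. If second moments are bounded, both are Lipschitz in $u$ by \eqref{eq:ls}, the former in trace norm.

\subsection{Hypotheses and test statistic}
Let $Y_{t,h}=X_{t,T}\otimes X_{t+h,T}$. Following BDH, define the elements
\[
M_h=\int_0^1e_w\otimes\mu_h(w)\,dw,\qquad \hat M_h=\frac1T\sum_{t=1}^{T-h}e_{t/T}\otimes Y_{t,h}
\]
of $L^2([0,1]^3)$. Since $M_h=0$ if and only if $\mu_h\equiv0$, absence of serial correlation up to lag $H$, and at all lags, is expressed by
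\[
\bar H_0^{(H)}:\ M_1=\dots=M_H=0\qquad\text{and}\qquad\bar H_0:\ M_h=0\text{ for all }h\in\N,
\]
respectively. The statistic of BDH is $\Sb_{H,T}=\sqrt T\,\|\hat M\|_H$.

\subsection{Regularity conditions}
Let $\eps_i,\eps_i'$, $i\in\Z$, be i.i.d.\ random elements. If $Z$ is a function of $(\eps_i)$, then $Z^{[j]}$ is obtained from $Z$ by substituting $\eps_j'$ for $\eps_j$.

\begin{condition}\label{cond}
There are constants $C<\infty$, $p>2$ and $\chi\in(0,1)$ such that the following holds for all $T$ and all $s,t\in\{1,\dots,T\}$.
\begin{enumerate}
\item[(A1)] \textbf{Local stationarity.} The observations are centred and satisfy \eqref{eq:ls}.
\item[(A2)] \textbf{Moments.} $|X_{t,T}|_p\le C$, and $|X_{s,T}\otimes X_{t,T}|_p\le C$ whenever $s\ne t$.
\item[(A3)] \textbf{Dependence.} $X_{t,T}$ is a measurable function of $(\eps_i)_{i\le t}$, and $|X_{t,T}-X_{t,T}^{[t-k]}|_2\le C\chi^k$ for all $k\ge0$.
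\end{enumerate}
\end{condition}

Assumption (A3) is stated in terms of the dependence measure of \citet{wu}. Assumption (A2) follows from bounded moments of any order above four, and is close to minimal, since the limit of BDH is defined through second moments of lagged products. It does not require a fourth moment. For example, Condition~\ref{cond} holds for the stochastic volatility model $X_{t,T}=\sigma(t/T)\exp(v_t)\zeta_t$, where $\sigma$ is Lipschitz, the $\zeta_t$ are centred i.i.d.\ curves with $|\zeta_0|_p<\infty$, and $(v_t)$ is an independent stationary Gaussian AR(1) process. Models whose lagged products have infinite variance, such as very heavy-tailed ARCH processes, are not covered.

\section{Testing for serial correlation at arbitrarily many lags}\label{sec:main}

\subsection{Approximating the test statistic}
Choose a threshold $\tau=\tau_T$ with
\begin{equation}\label{eq:tau}
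T^{1/p}=O(\tau),\qquad\tau=O(\sqrt T/\log^5T).
\end{equation}
The choice $\tau=\sqrt T/\log^5T$ is admissible for every $p>2$. Let $\psi_\tau(y)=y\min(1,\tau/\|y\|)$ be the projection onto the ball of radius $\tau$, and define the \emph{jump part} at lag $h$ by
\[
A_h=\frac1{\sqrt T}\sum_{t=1}^{T-h}e_{t/T}\otimes\{Y_{t,h}-\psi_\tau(Y_{t,h})\}.
\]
Let $G=(G_h)_{h<T}$ be centred Gaussian, independent of the data, with the covariance operator of $(\sqrt T\hat M_h)_{h<T}$. Put
\[
\Zc_{H,T}=\|G+A\|_H=\max_{1\le h\le H}\|G_h+A_h\|.
\]

\begin{theorem}\label{thm:main}
Under Condition~\ref{cond}, as $T\to\infty$, we have $\|\hat M-M\|_{T-1}\to0$ in probability and
\[
\max_{1\le H<T}\ d_{BL}\Big(\log T\cdot\sqrt T\,\|\hat M-M\|_H,\ \log T\cdot\Zc_{H,T}\Big)\to0.
\]
Hence, for any $H=H_T<T$, any $c_T\in\R$ and any $s_T=O(\log T)$, the variables $s_T(\Sb_{H,T}-c_T)$ and $s_T(\Zc_{H,T}-c_T)$ have the same weak limits under $\bar H_0^{(H)}$. If $M_h\neq0$ for some fixed $h\le H$, then $\Sb_{H,T}\to\infty$ in probability.
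\end{theorem}

The factor $\log T$ makes the approximation finer than the fluctuations of the statistic in each of the regimes below. The proof applies without change to a maximum over any subset of the lags, in particular to a single lag.

\subsection{Limit distributions}
In this section $\tau=\sqrt T/\log^5T$. For $y\in[0,1]$, let $W_y$ be centred Gaussian with covariance operator
\[
\Kc_y=\int_0^{1-y}(e_we_w^*)\otimes\Sigma_w\otimes\Sigma_{w+y}\,dw,
\]
and let $\lambda(y)$ be the largest eigenvalue of $\Kc_y$. We have $\lambda(0)>0$ unless all $\Sigma_w$ vanish. If $\lambda(0)>0$ and $H\to\infty$, then for large $T$ we may define $\lambda_T$ and $b_T>0$ by
\[
\lambda_T=\max_{0\le y\le H/T}\lambda(y),\qquad\sum_{h=1}^H\pr(\|W_{h/T}\|>b_T)=1 .
\]
We begin with the cases in which the jumps are invisible.

\begin{corollary}\label{cor:gauss}
Suppose that Condition~\ref{cond} holds.
\begin{enumerate}
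\item[(i)] For fixed $H$ and under $\bar H_0^{(H)}$, we have $\Sb_{H,T}\convw\|\tilde B\|_H$, where $\tilde B$ is centred Gaussian with
\[
\cov(\tilde B_h,\tilde B_{h'})=\sum_{k\in\Z}\int_0^1(e_we_w^*)\otimes\cov\big(X_0^{(w)}\otimes X_h^{(w)},X_k^{(w)}\otimes X_{k+h'}^{(w)}\big)\,dw.
\]
\item[(ii)] Assume $\bar H_0$ and $\lambda(0)>0$. Let $H\to\infty$ with $H<T$ and $\|A\|_H=o_\pr(\sqrt{\log H})$; the latter holds if $H=O(T^c)$ for some $c<p/2-1$. Then $b_T\sim\sqrt{2\lambda_T\log H}$ and
\begin{equation}\label{eq:gumbel}
\pr\big\{(b_T/\lambda_T)(\Sb_{H,T}-b_T)\le x\big\}\to\exp(-e^{-x}),\qquad x\in\R.
\end{equation}
\end{enumerate}
\end{corollary}

The limit in (i) is that of BDH. The next result shows what happens when the jumps become visible.

\begin{theorem}\label{thm:phase}
Let $X_{1,T},\dots,X_{T,T}$ be independent and satisfy \textup{(A1)}. Suppose that, for some $\kappa\in(2,4)$ and some continuous $\gamma:[0,1]\to(0,\infty)$,
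\[
\lim_{x\to\infty}\ \sup_{T}\max_{t\le T}\big|x^\kappa\,\pr(\|X_{t,T}\|>x)-\gamma(t/T)\big|=0 .
\]
Put $H_T^*=(T\log T)^{\kappa/2-1}$, and let $\mathcal Y$ have the Fr\'echet distribution
\[
\pr(\mathcal Y\le x)=\exp\Big\{-x^{-\kappa}\int_0^1(1-u)^{\kappa/2}\gamma(u)^2\,du\Big\},\qquad x>0 .
\]
\begin{enumerate}
\item[(i)] If $H\to\infty$ and $H/H_T^*\to0$, then \eqref{eq:gumbel} holds.
\item[(ii)] If $H/H_T^*\to c_0\in(0,\infty)$, then
\[
\Sb_{H,T}/\sqrt{\log T}\convw\max\Big[\sqrt{(\kappa-2)\lambda(0)},\ \{c_0(2-\kappa/2)\}^{1/\kappa}\,\mathcal Y\Big].
\]
\item[(iii)] If $H/H_T^*\to\infty$ and $H/T\to0$, then $\sqrt T\,\{TH\log(T/H)\}^{-1/\kappa}\,\Sb_{H,T}\convw\mathcal Y$.
\item[(iv)] If $H/T\to y\in(0,1]$, then
\[
T^{1/2-2/\kappa}\,\Sb_{H,T}\convw\sup\big\{\sqrt{1-u_i}\;x_ix_j:\ 0<u_j-u_i\le y\big\},
\]
where the $(u_i,x_i)$ form a Poisson process on $[0,1]\times(0,\infty)$ with intensity $\gamma(u)\kappa x^{-\kappa-1}du\,dx$.
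\end{enumerate}
\end{theorem}

In this model, a diverging number of lags therefore leads to \eqref{eq:gumbel} if and only if $H=o(H_T^*)$. The model satisfies (A2) for all $p\in(2,\kappa)$, so the exponent $p/2-1$ in Corollary~\ref{cor:gauss} cannot be raised when $p<4$. In cases (iii) and (iv) the statistic is of larger order than $\|G\|_H$, so the jump part cannot be omitted from Theorem~\ref{thm:main}.

\subsection{Critical values based on a bootstrap with fixed jumps}
In practice one does not know which regime applies. Theorem~\ref{thm:main} suggests resampling the Gaussian part only, and adding the observed jumps to every replicate. We use the block multipliers of BDH. Let the $R_i^{(k)}$ be i.i.d.\ standard normal and independent of the data, and let the block length $m=m_T$ satisfy
\begin{equation}\label{eq:m}
T^\vartheta\le m\le T^{1-\vartheta}\quad\text{for some }\vartheta\in(0,1/2)\text{ and all large }T.
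\end{equation}
Define
\[
\omega_t^{(k)}=\frac1{\sqrt m}\sum_{i=1\vee(t-m+1)}^tR_i^{(k)}e_{i/T},\qquad
\hat B_h^{(k)}=\frac1{\sqrt T}\sum_{t=1}^{T-h}\omega_t^{(k)}\otimes\psi_\tau(Y_{t,h}),
\]
and $\Sb_{H,T}^{(k)}=\|\hat B^{(k)}+A\|_H$. Further, let $\Zc_{H,T}^{(k)}=\|G^{(k)}+A\|_H$, where $G^{(0)},G^{(1)},\dots$ are copies of $G$ that are independent of each other and of the data.

\begin{theorem}\label{thm:boot}
Assume Condition~\ref{cond}, \eqref{eq:tau} and \eqref{eq:m}. Let $H=H_T<T$ be arbitrary, and suppose that $\bar H_0^{(H)}$ holds. Then, for every fixed $K\in\N$,
\[
d_{BL}\Big(\log T\cdot\big(\Sb_{H,T},\Sb^{(1)}_{H,T},\dots,\Sb^{(K)}_{H,T}\big),\ \log T\cdot\big(\Zc^{(0)}_{H,T},\Zc^{(1)}_{H,T},\dots,\Zc^{(K)}_{H,T}\big)\Big)\to0 .
\]
\end{theorem}

The second vector need not converge, but it is exchangeable, and this suffices for testing. To break near-ties, let $U_0,U_1,\dots$ be i.i.d.\ uniform on $[0,1]$ and independent of everything else. Set
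\[
\hat p_T=\frac1{K_T}\sum_{k=1}^{K_T}\id\Big\{\Sb_{H,T}^{(k)}+\frac{U_k}{\log T}\ge\Sb_{H,T}+\frac{U_0}{\log T}\Big\}.
\]

\begin{corollary}\label{cor:test}
Assume Condition~\ref{cond}, \eqref{eq:tau} and \eqref{eq:m}, and let $K_T\to\infty$ and $\alpha\in(0,1)$. For every sequence $H=H_T\in\{1,\dots,T-1\}$,
\[
\lim_{T\to\infty}\pr(\hat p_T<\alpha)=
\begin{cases}\alpha&\text{under }\bar H_0^{(H)},\\ 1&\text{if }M_h\ne0\text{ for some fixed }h\le H.\end{cases}
\]
\end{corollary}

With $H=T-1$ we obtain a consistent test of the full hypothesis $\bar H_0$. The choice $U_0=0$ and $U_k=1$ for $k\ge1$ can only increase $\hat p_T$, so the test without tie-breaking variables has asymptotic level at most $\alpha$. All statements are asymptotic, and we have not optimised the logarithmic factor in \eqref{eq:tau}.

\section{Proofs}\label{sec:proofs}

We write $X_t=X_{t,T}$ and assume that $T$ is large. The constants $C,c>0$ may change from line to line and do not depend on $T$, $H$, times or lags. ``With high probability'' means with probability tending to one. With $\mathcal F_j=\sigma(\eps_i:i\le j)$, let
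\[
\Pc_jZ=\ex[Z|\mathcal F_j]-\ex[Z|\mathcal F_{j-1}]=\ex[Z-Z^{[j]}|\mathcal F_j].
\]
We use three standard inequalities for Hilbert space valued variables.
\begin{enumerate}
\item[(F1)] Let $Z$ be a function of finitely many independent variables, and let $Z_j$ arise by resampling the $j$th of them. Then $|Z-\ex Z|_q^2\le C_q\sum_j|Z-Z_j|_q^2$ for $q\ge2$. This follows from the inequalities of \citet{burk} and Minkowski.
\item[(F2)] If the $Z_i$ are independent and centred, with $\|Z_i\|\le b$ and $\sum_i|Z_i|_2^2\le v$, then $\pr(\|\sum_iZ_i\|\ge x)\le2\exp\{-x^2/(2v+2bx)\}$ \citep[Theorem~3.4]{pin}.
\item[(F3)] If $W$ is centred Gaussian and $\lambda$ is the largest eigenvalue of $\cov(W)$, then $\pr(\|W\|>|W|_2+x)\le e^{-x^2/(2\lambda)}$. Hence $\ex\max_{i\le n}\|W_i\|\le C\sqrt{\log(2n)}\max_i|W_i|_2$ for any $n$ such elements.
\end{enumerate}
For a trace class operator $\Gamma=(\Gamma_{hk})$ on $L^2([0,1]^3)^H$, put
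\[
\Delta(\Gamma)=\max_{h,k}\|\Gamma_{hk}\|_{\rm HS}+\max_h|\tr\Gamma_{hh}|\le2\max_{h,k}\|\Gamma_{hk}\|_{\tr}.
\]

\subsection{Reduction to local and bounded summands}
Let $X_t^{\langle r\rangle}=\ex[X_t|\eps_{t-r+1},\dots,\eps_t]$. By (A3), $|X_t-X_t^{\langle r\rangle}|_2\le C\chi^r$. Since $X_{t+h}^{\langle h\rangle}$ is independent of $X_t$, we get $\|\ex Y_{t,h}\|\le C\chi^h$. By \eqref{eq:ls}, $\|\ex Y_{t,h}-\mu_h(w)\|\le Ch/T$ for $|w-t/T|\le1/T$, and letting $T\to\infty$ gives $\|\mu_h(w)\|\le C\chi^h$. As $\min(h/T,\chi^h)\le C\log T/T$, it follows that
\begin{equation}\label{eq:bias}
\|\ex Y_{t,h}-\mu_h(w)\|\le\frac{C\log T}T\quad(|w-t/T|\le1/T),\qquad\|\ex\hat M_h-M_h\|\le\frac{C\log T}T.
\end{equation}
The second bound is obtained by integrating the first over $w\le\{\lfloor uT\rfloor\wedge(T-h)\}/T$. The rest of $[0,u]$ contributes at most $Ch\chi^h/T$.

Put $\ell=\lceil\log^2T\rceil$, $\tau_1=T^{1+8/(p-2)}$ and $\bar Y_{t,h}=\psi_{\tau_1}(X_t^{\langle\ell\rangle}\otimes X_{t+h}^{\langle\ell\rangle})$. For every radius $b$, the maps $\psi_b$ and $y\mapsto y-\psi_b(y)$ are $1$-Lipschitz. Thus $\ex\|\bar Y_{t,h}-\psi_{\tau_1}(Y_{t,h})\|^q\le C(2\tau_1)^{q-1}\chi^\ell$ for $q\ge1$, which decays faster than any power of $T$. Together with (A2), this yields
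\begin{equation}\label{eq:bar}
|\bar Y_{t,h}|_p\le C,\qquad|Y_{t,h}-\bar Y_{t,h}|_2\le CT^{-4}.
\end{equation}
The variable $\bar Y_{t,h}$ depends only on the innovations with index in
\[
I_{t,h}=(t-\ell,t]\cup(t+h-\ell,t+h].
\]
For fixed $h$, each index lies in at most $2\ell$ of these sets. For fixed $t,h,k$, fewer than $8\ell$ of the sets $I_{s,k}$ meet $I_{t,h}$.

\begin{lemma}\label{lem:max}
Let the $Z_{t,h}$ be centred functions of $(\eps_i,\eps_i')_{i\in I_{t,h}}$ with $|Z_{t,h}|_2\le\sigma$. Then $|\sum_tZ_{t,h}|_2^2\le8\ell T\sigma^2$. If also $\|Z_{t,h}\|\le b$, then
\[
\ex\max_{h<T}\Big\|\sum_{t=1}^{T-h}Z_{t,h}\Big\|\le C\ell\big(\sigma\sqrt{T\log T}+b\log T\big).
\]
\end{lemma}

\begin{proof}
The first bound follows by counting the dependent pairs. For each $h$, greedy colouring splits the summands into $8\ell$ possibly empty classes, each consisting of independent variables. Apply (F2) and a union bound over $h$ to each colour, integrate the tail, and sum over the colours.
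\end{proof}

Let $\tau_0=T^{\min\{\vartheta/10,\,1/(2p)\}}$, where $\vartheta=1/4$ if no bootstrap is involved. Then $\tau_0\le\tau$ and $\tau_0\le T^{1/20}$. Define
\[
V_{t,h}=\psi_{\tau_0}(\bar Y_{t,h})-\ex\psi_{\tau_0}(\bar Y_{t,h}),\qquad
D_{t,h}=\psi_\tau(\bar Y_{t,h})-\ex\psi_\tau(\bar Y_{t,h})-V_{t,h},
\]
and $F_h=T^{-1/2}\sum_te_{t/T}\otimes V_{t,h}$. Let $\bar A$ be defined like $A$, with $\bar Y$ in place of $Y$, and put
\[
\nu=\max_{h<T}\sum_{t=1}^{T-h}\ \sum_{j\in I_{t,h}}\big(\id\{\|\bar Y_{t,h}\|>\tau\}+\id\{\|\bar Y_{t,h}^{[j]}\|>\tau\}\big).
\]
For every $h$, there are at most $\nu$ indices $j$ with $\bar A_h^{[j]}\ne\bar A_h$.

\begin{lemma}\label{lem:red}
Under Condition~\ref{cond} and \eqref{eq:tau}:
\begin{enumerate}
\item[(a)] $\ex\|A-\bar A\|_{T-1}+\ex\|\sqrt T(\hat M-M)-F-\bar A\|_{T-1}\le C/\log^2T$;
\item[(b)] $\Delta(\cov F-\cov G)\le CT^{-c}$;
\item[(c)] $\ex\nu\le C\log^5T$ and $\|A\|_{T-1}=o_\pr(\sqrt T)$.
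\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:bias} we may replace $M$ by $\ex\hat M$. By \eqref{eq:bar}, summed over $t$ and $h$, replacing $Y$ by $\bar Y$ costs $O(T^{-5/2})$. Now
\[
\bar Y_{t,h}-\ex\bar Y_{t,h}=V_{t,h}+\{\bar Y_{t,h}-\psi_\tau(\bar Y_{t,h})\}+D_{t,h}-\ex\{\bar Y_{t,h}-\psi_\tau(\bar Y_{t,h})\}.
\]
The first two terms give $F+\bar A$. The last one contributes at most $C\sqrt T\tau^{1-p}\le CT^{1/p-1/2}$. Since $\|D_{t,h}\|\le4\tau$ and $|D_{t,h}|_2\le C\tau_0^{1-p/2}$, Lemma~\ref{lem:max} gives
\begin{equation}\label{eq:mid}
\ex\max_h\Big\|T^{-1/2}\sum_tw_t\otimes D_{t,h}\Big\|\le C\max_t\|w_t\|/\log^2T
\end{equation}
for all deterministic $w_t\in L^2([0,1])$. This proves (a).

(b) By \eqref{eq:bar} and the first bound in Lemma~\ref{lem:max}, we have $|F_h|_2\le C\sqrt\ell$ and $|\sqrt T(\hat M_h-\ex\hat M_h)-F_h|_2\le C\sqrt\ell\,\tau_0^{1-p/2}+CT^{-3}$. The claim follows.

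(c) We have $\pr(\|\bar Y_{t,h}\|>\tau)\le C/T$. So the inner sum in $\nu$ is bounded by $4\ell$, has mean at most $C\ell/T$, and has $L^2$-norm at most $C\ell/\sqrt T$. After centring, Lemma~\ref{lem:max} gives $\ex\nu\le C\ell^2\log T$. Finally, $\|\bar A\|_{T-1}\le T^{-1/2}\nu\max_{t,h}\|\bar Y_{t,h}\|$, and the maximum is $O_\pr(T^{2/p})$.
\end{proof}

\subsection{Decoupling the jumps}
Let $0<\eta\le1$ and $\beta\ge\eta^{-1}(1\vee\log H)$. Put $\rho(z)=(\eta^2+\|z\|^2)^{1/2}$ and, for $x\in L^2([0,1]^3)^H$,
\[
\Phi(x)=\frac1\beta\log\sum_{h\le H}e^{\beta\rho(x_h)},\qquad\pi_h(x)=e^{\beta\rho(x_h)-\beta\Phi(x)},\qquad\pi_J=\sum_{h\in J}\pi_h .
\]
Then $\|x\|_H\le\Phi(x)\le\|x\|_H+2\eta$ and $\sum_h\pi_h=1$. Fix $K\ge0$, and let $g:\R^{K+1}\to\R$ be smooth, with partial derivatives of order $i\le3$ bounded by $C\beta^i$. For fixed $y^1,\dots,y^K$ define
\begin{align*}
f(x,a)&=g\big(\Phi(x+a),\Phi(y^1+a),\dots,\Phi(y^K+a)\big),\\
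\Pi_J(x,a)&=\pi_J(x+a)+\sum_{k=1}^K\pi_J(y^k+a).
\end{align*}
We write $f',f'',f'''$ for the derivatives in $x$. We extend $f''$ to a linear functional on trace class operators by $\langle f'',z\tilde z^*\rangle=f''[z,\tilde z]$. Constants may depend on $K$, but not on $x$, $a$ or the $y^k$.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}
\item[(a)] $|f'''[z_1,z_2,z_3]|\le C\beta^3\prod_i\|z_i\|_H$ and $|\langle f'',\Gamma\rangle|\le C\beta^2\Delta(\Gamma)$.
\item[(b)] For centred Gaussian $W$ and $\tilde W$, $|\ex f(W,a)-\ex f(\tilde W,a)|\le C\beta^2\Delta(\cov W-\cov\tilde W)$.
\item[(c)] If $a_h=\tilde a_h$ for all $h\notin J$, then
\[
|f'(x,a)[z]-f'(x,\tilde a)[z]|\le C\beta\|z\|_H\{\Pi_J(x,a)+\Pi_J(x,\tilde a)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $f(x,a)=\phi(\rho_1,\dots,\rho_H)$ with $\rho_h=\rho(x_h+a_h)$. Since $\partial\pi_h/\partial\rho_k=\beta\pi_h(\id\{h=k\}-\pi_k)$, the absolute values of all partial derivatives of $\phi$ of order $i\le3$ sum to at most $C\beta^i$. The $i$th derivative of $\rho$ has norm at most $C\eta^{1-i}\le C\beta^{i-1}$. The chain rule gives the first bound. The vectors $v_h=(x_h+a_h)/\rho_h$ have norm at most one, and the second bound follows from
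\[
\langle f'',\Gamma\rangle=\sum_{h,k}\partial_{hk}\phi\,\langle v_h,\Gamma_{hk}v_k\rangle+\sum_h\frac{\partial_h\phi}{\rho_h}\big(\tr\Gamma_{hh}-\langle v_h,\Gamma_{hh}v_h\rangle\big).
\]

(b) Take $W$ and $\tilde W$ independent. By Gaussian integration by parts, the derivative of $s\mapsto\ex f(\sqrt sW+\sqrt{1-s}\,\tilde W,a)$ is $\frac12\ex\langle f'',\cov W-\cov\tilde W\rangle$. Now use (a).

(c) We have $f'(x,a)[z]=\partial_0g\cdot\sum_h\pi_h(x+a)\langle v_h,z_h\rangle$, where $\partial_0$ refers to the first argument of $g$. This is at most $C\beta\|z\|_H$ in modulus, so we may assume that $s:=\Pi_J(x,a)+\Pi_J(x,\tilde a)\le1/2$. For $w\in\{x,y^1,\dots,y^K\}$, summing $e^{\beta\rho}$ over the lags outside $J$ gives
\[
e^{\beta\Phi(w+a)}\{1-\pi_J(w+a)\}=e^{\beta\Phi(w+\tilde a)}\{1-\pi_J(w+\tilde a)\}.
\]
Hence $\beta|\Phi(w+a)-\Phi(w+\tilde a)|\le2s$. When $a$ is replaced by $\tilde a$, the factor $\partial_0g$ therefore changes by at most $C\beta s$. For $h\notin J$, the vector $v_h$ is unchanged and $\pi_h$ is multiplied by a number in $[e^{-2s},e^{2s}]$. The terms with $h\in J$ contribute at most $s\|z\|_H$ to the two sums.
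\end{proof}

The bound in (c) does not involve the size of $a-\tilde a$. This is what allows arbitrarily large jumps.

\begin{proposition}\label{prop:key}
For $\eta=\log^{-2}T$ and $\beta=\log^3T$, we have $|\ex f(F,\bar A)-\ex f(G,\bar A)|\le CT^{-c}$.
\end{proposition}

\begin{proof}
We take $G$ independent of $(\eps_i,\eps_i')_{i\in\Z}$. Sums over $j$ run over the at most $2T$ innovations on which $F$ and $\bar A$ depend. Put $\nabla_jF=F-F^{[j]}$. Both $\|\nabla_jF\|_H$ and $\|\Pc_jF\|_H$ are bounded by $\delta=4\ell\tau_0/\sqrt T$.

\emph{Step 1: an approximate Stein kernel.} Let $\Lambda=\sum_j(\Pc_jF)(\nabla_jF)^*$. Integrating out $\eps_j$ alone annihilates $\Pc_jF$. So $\Pc_jF$ is uncorrelated with every variable that does not involve $\eps_j$, and since $F=\sum_j\Pc_jF$, we get $\ex\Lambda=\cov F$.

The $j$th summand of the block $\Lambda_{hk}$ has trace norm at most $\delta^2$. It involves $(\eps_i,\eps_i')$ only if $i$ has distance less than $\ell$ from $\{j,j\pm h,j\pm k\}$, so each pair $(\eps_i,\eps_i')$ enters at most $10\ell$ summands. Apply (F1) with $q=20$ to $\Lambda_{hk}$, in Hilbert--Schmidt norm, and to $\tr\Lambda_{hh}$. Taking the maximum over at most $T^2$ blocks and using Lemma~\ref{lem:red}(b), we obtain
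\begin{equation}\label{eq:kernel}
\ex\Delta(\Lambda-\cov G)\le CT^{1/10}\sqrt T\,\ell\delta^2+CT^{-c}\le CT^{-c}.
\end{equation}

\emph{Step 2: interpolation.} Let $Z_s=\sqrt sF+\sqrt{1-s}\,G$. Integration by parts in $G$ gives
\begin{equation}\label{eq:interp}
2\frac d{ds}\ex f(Z_s,\bar A)=s^{-1/2}\sum_j\ex f'(Z_s,\bar A)[\Pc_jF]-\ex\langle f''(Z_s,\bar A),\cov G\rangle.
\end{equation}
Since $\ex f'(Z_s^{[j]},\bar A^{[j]})[\Pc_jF]=0$, the sum equals $E_1+E_2$, where
\begin{align*}
E_1&=\sum_j\ex\{f'(Z_s,\bar A)-f'(Z_s^{[j]},\bar A)\}[\Pc_jF],\\
E_2&=\sum_j\ex\{f'(Z_s^{[j]},\bar A)-f'(Z_s^{[j]},\bar A^{[j]})\}[\Pc_jF].
\end{align*}
As $Z_s-Z_s^{[j]}=\sqrt s\,\nabla_jF$, Taylor's formula and Lemma~\ref{lem:smooth}(a) yield
\[
|E_1-\sqrt s\,\ex\langle f''(Z_s,\bar A),\Lambda\rangle|\le Cs\beta^3T\delta^3.
\]

\emph{Step 3: the influence of the jumps.} Let $J_j=\{h\le H:\bar A_h^{[j]}\ne\bar A_h\}$. By Lemma~\ref{lem:smooth}(c),
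\[
|E_2|\le C\beta\delta\sum_j\ex\big\{\Pi_{J_j}(Z_s^{[j]},\bar A)+\Pi_{J_j}(Z_s^{[j]},\bar A^{[j]})\big\}.
\]
Because $\rho$ is $1$-Lipschitz, the first term in braces is at most $e^{2\beta\delta}\Pi_{J_j}(Z_s,\bar A)$, and $\beta\delta\to0$. The second term has the same expectation as $\Pi_{J_j}(Z_s,\bar A)$, because interchanging $\eps_j$ and $\eps_j'$ preserves the joint distribution and leaves $J_j$ unchanged. Every lag belongs to at most $\nu$ of the sets $J_j$, so
\[
\sum_j\Pi_{J_j}(Z_s,\bar A)\le(K+1)\nu.
\]
Thus $|E_2|\le C\beta\delta\,\ex\nu$.

Integrating \eqref{eq:interp} over $s\in(0,1)$, we arrive at
\[
|\ex f(F,\bar A)-\ex f(G,\bar A)|\le C\big\{\beta^2\ex\Delta(\Lambda-\cov G)+\beta^3T\delta^3+\beta\delta\,\ex\nu\big\}.
\]
The assertion follows from \eqref{eq:kernel}, Lemma~\ref{lem:red}(c) and $\delta\le4\ell T^{-9/20}$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:main}}

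\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:max} gives $\ex\|F\|_{T-1}\le C\log^3T$. With Lemma~\ref{lem:red}(a) and (c), this proves $\|\hat M-M\|_{T-1}\to0$ in probability, and hence the statement on alternatives.

Let $g_0:\R^{K+1}\to[-1,1]$ be $1$-Lipschitz. Let $g_1$ be its convolution with a smooth kernel of width $1/\log T$, and put $g(z)=g_1(z\log T)$. Take $\eta$ and $\beta$ as in Proposition~\ref{prop:key}. Then the derivatives of $g$ of order $i\le3$ are bounded by $C\log^{2i}T\le C\beta^i$, and
\begin{equation}\label{eq:moll}
\big|g\big(\Phi(x^0),\dots,\Phi(x^K)\big)-g_0\big(\|x^0\|_H\log T,\dots,\|x^K\|_H\log T\big)\big|\le C/\log T.
\end{equation}
For $K=0$, Lemma~\ref{lem:red}(a), \eqref{eq:moll} and Proposition~\ref{prop:key} bound the distance in the theorem by $C/\log T$, uniformly in $H$.
\end{proof}

The proof of Corollary~\ref{cor:gauss} uses the following lemma. From now on, $L=\log H$.

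\begin{lemma}\label{lem:tail}
Let $\lambda(0)>0$ and $H\to\infty$. Put $Q_h=\|W_{h/T}\|^2/(2\lambda_T)$, $N(z)=\sum_{h\le H}\pr(Q_h>z)$ and $z_T=b_T^2/(2\lambda_T)$. Then $z_T\sim L$, and $N(z_T+x)\to e^{-x}$ for every $x\in\R$.
\end{lemma}

\begin{proof}
We have $\lambda(0)\le\lambda_T\le C$ and $\tr\Kc_y\le C$. By (F3),
\begin{equation}\label{eq:up}
\max_h\pr(Q_h>z)\le e^{-z(1+o(1))}\qquad(z\to\infty).
\end{equation}
Fix $s\in(0,1/2)$. As $\lambda(\cdot)$ is uniformly continuous, at least $c_sH$ lags satisfy $\lambda(h/T)\ge(1-s)\lambda_T$, where $c_s>0$. For these lags, the leading principal component alone gives $\pr(Q_h>z)\ge e^{-z(1+o(1))/(1-s)}$. The function $N$ is continuous and strictly decreasing on $(0,\infty)$, and $s$ is arbitrary. So the equation $N(z_T)=1$ has a unique solution, and $z_T\sim L$.

Write $Q_h=\frac12\sum_i\theta_iR_i^2$ with independent standard normal $R_i$, where $0\le\theta_i\le1$ and $\sum_i\theta_i\le C$. Split $Q_h=Q_h'+Q_h''$, where $Q_h'$ contains the $d_h\le2C$ terms with $\theta_i>1-s$. For $z\sim L$, Markov's inequality gives
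\[
\pr(Q_h>z,\,Q_h''>L/2)\le e^{-(1-s/4)z-5sL/8}\,\ex e^{(1-s/4)Q_h'+(1+s)Q_h''}\le C_sH^{-1-3s/8+o(1)}.
\]
Here the expectation is bounded because it equals $\prod_i(1-\theta_i')^{-1/2}$ with $\theta_i'\le1-\min(s/4,s^2)$ and $\sum_i\theta_i'\le2C$.

If $d_h\ge1$, polar coordinates show that $Q_h'$ is the product of a variable $\Theta_h\in(1-s,1]$ and an independent gamma variable with shape $d_h/2$. Denote the survival function of the latter by $\Psi_h$. Lags with $d_h=0$ do not contribute on $\{Q_h''\le L/2\}$, so
\[
N(z)=\sum_{h:\,d_h\ge1}\ex\big[\Psi_h\{(z-Q_h'')/\Theta_h\}\,\id\{Q_h''\le L/2\}\big]+o(1).
\]
We have $\Psi_h(t)\sim t^{d_h/2-1}e^{-t}/\Gamma(d_h/2)$ as $t\to\infty$, and $d_h$ is bounded. Passing from $z=z_T$ to $z=z_T+x$ therefore multiplies each integrand by $e^{-x/\Theta_h}(1+o(1))$, uniformly. Hence all limit points of $N(z_T+x)$ lie between $e^{-x}$ and $e^{-x/(1-s)}$. Let $s\to0$.
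\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
By (A3) and the Cauchy--Schwarz inequality, $|Y_{t,h}-Y_{t,h}^{[j]}|_1\le C(\chi^{|t-j|}+\chi^{|t+h-j|})$. Interpolation between $L^1$ and $L^p$ yields a $\chi_1\in(\chi,1)$ with
\begin{equation}\label{eq:proj}
|\Pc_jY_{t,h}|_2\le C(\chi_1^{|t-j|}+\chi_1^{|t+h-j|}).
\end{equation}
If centred variables $Z_t$ satisfy $|\Pc_jZ_t|_2\le c_{t-j}+c_{t+h-j}$, then orthogonality of the projections gives
\begin{equation}\label{eq:l2}
\Big|T^{-1/2}\sum_te_{t/T}\otimes Z_t\Big|_2\le2\sum_{i\in\Z}c_i .
\end{equation}
In particular, $|G_h|_2\le C$. Moreover, the set $\Ec=\{h\le H:A_h\ne0\}$ satisfies
\begin{equation}\label{eq:exc}
\ex|\Ec|\le CHT\tau^{-p}=CHT^{1-p/2}\log^{5p}T .
\end{equation}
So $\Ec$ is empty with high probability if $H=O(T^c)$ with $c<p/2-1$.

(i) By Theorem~\ref{thm:main} and \eqref{eq:exc}, it suffices to show that $\cov(G_h,G_{h'})\to\cov(\tilde B_h,\tilde B_{h'})$ in trace norm, since this implies weak convergence of centred Gaussian elements. We have
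\[
\cov(G_h,G_{h'})=\sum_{k}\frac1T\sum_t(e_{t/T}e_{(t+k)/T}^*)\otimes\cov(Y_{t,h},Y_{t+k,h'}).
\]
By \eqref{eq:proj}, the $k$th term has trace norm at most $C_H\chi_1^{|k|/2}$. By \eqref{eq:ls}, (A2) and Fatou's lemma, $|X_0^{(w)}\otimes X_h^{(w)}|_p\le C$. For fixed $k$ and uniformly in $|w-t/T|\le1/T$, the difference $Y_{t+k,h'}-X_{t+k}^{(w)}\otimes X_{t+k+h'}^{(w)}$ therefore tends to zero in $L^1$ and is bounded in $L^p$. So it tends to zero in $L^2$. Hence each term converges to the corresponding integral, and dominated convergence applies.

(ii) Let $r=\lceil L^2\rceil$ and $J=\{2r,\dots,H\}$. By (F3),
\begin{equation}\label{eq:small}
\max_{h<2r}\|G_h\|=O_\pr(\sqrt{\log L}).
\end{equation}
For $h\in J$, put $Y^r_{t,h}=X_t^{\langle r\rangle}\otimes X_{t+h}^{\langle r\rangle}$. Its two factors are independent, so it is centred, is bounded in $L^p$, and satisfies \eqref{eq:proj}. Interpolation also gives $|Y_{t,h}-Y_{t,h}^r|_2\le C\chi_1^r$. Take the geometric mean of the two resulting bounds for $\Pc_j(Y_{t,h}-Y^r_{t,h})$ and apply \eqref{eq:l2}. This shows that replacing $Y$ by $Y^r$ changes $\sqrt T(\hat M_h-\ex\hat M_h)$ by at most $C\chi_1^{r/2}$ in $L^2$.

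Let $\Gamma_{t,s}=\cov(X_t^{\langle r\rangle},X_s^{\langle r\rangle})$. For $h,k\in J$,
\[
\cov(Y_{t,h}^r,Y_{s,k}^r)=\Gamma_{t,s}\otimes\Gamma_{t+h,s+k}.
\]
Indeed, if $|t-s|\ge r$, the earliest of the four factors is centred and independent of the others, and both sides vanish. If $|t-s|<r$, the two early factors are independent of the two late ones. Under $\bar H_0$, \eqref{eq:ls} gives $\|\Gamma_{t,s}-\id\{t=s\}\Sigma_{t/T}\|_{\tr}\le C(\chi^r+r/T)\id\{|t-s|<r\}$. Summing over $t$ and $s$ and approximating the Riemann sum, we obtain
\begin{equation}\label{eq:diag}
\max_{h,k\in J}\|\cov(G_h,G_k)-\id\{h=k\}\Kc_{h/T}\|_{\tr}\le C\big(\chi_1^{r/2}+r^2/T+T^{-1/2}\big)=o(L^{-4}).
\end{equation}

For independent $W_{h/T}$, Lemma~\ref{lem:tail} and \eqref{eq:up} give
\[
\pr\Big(\max_{h\in J}Q_h\le z_T+x\Big)=\prod_{h\in J}\{1-\pr(Q_h>z_T+x)\}\to\exp(-e^{-x}).
\]
Since $(b_T+\lambda_Tx/b_T)^2/(2\lambda_T)=z_T+x+o(1)$, this is \eqref{eq:gumbel} for $\max_{h\in J}\|W_{h/T}\|$. Apply Lemma~\ref{lem:smooth}(b) to the lags in $J$, with $K=0$, $a=0$, $\eta=1/L$, $\beta=L^2$, and with $g$ the indicator of a half-line smoothed on the scale $\eta$. As $\eta b_T\to0$, \eqref{eq:diag} and \eqref{eq:small} show that \eqref{eq:gumbel} holds for $\|G\|_H$. In particular, whatever the size of $A$,
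\begin{equation}\label{eq:lln}
\|G\|_H=\sqrt{2\lambda_TL}\,(1+o_\pr(1)).
\end{equation}

By \eqref{eq:exc}, there is a $c\in(0,1)$ such that $|\Ec|\le H^{1-c}$ with high probability. The set $\Ec$ is independent of $G$. So (F3), \eqref{eq:small} and \eqref{eq:diag} give $\max_{h\in\Ec}\|G_h\|\le\{2\lambda_T(1-c/2)L\}^{1/2}$ with high probability. If $\|A\|_H=o_\pr(\sqrt L)$, then \eqref{eq:lln} implies that $\Zc_{H,T}=\|G\|_H$ with high probability. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Independent observations can be represented as functions of i.i.d.\ uniform variables, so Condition~\ref{cond} holds for any $p\in(2,\kappa)$. Also $\bar H_0$ holds. The tail assumption bounds $|X_t|_2$ from below, so $\lambda(0)>0$. By Corollary~\ref{cor:gauss}(ii) and a subsequence argument, we may assume that $H\ge T^c$. Put
\[
\xi_t=\|X_t\|^\kappa,\qquad v=\log(eT/H),\qquad q_T=T^{-1/2}(THv)^{1/\kappa},
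\]
\[
\mathcal M=T^{-1/2}\max_{0<s-t\le H}\sqrt{1-t/T}\,\|X_t\|\|X_s\|.
\]
From $\pr(\xi_t>x)\le C/x$ we obtain, for distinct $s,s',t$ and $z\ge2$,
\begin{equation}\label{eq:prod}
\pr(\xi_t\xi_s>z)\le\frac{C\log z}z,\qquad
\pr(\xi_t\xi_s>z,\ \xi_t\xi_{s'}>z,\ \xi_t\le u)\le\frac{C\,\ex[\xi_t^2\id\{\xi_t\le u\}]}{z^2}\le\frac{Cu}{z^2}.
\end{equation}

\emph{Step 1: $\|A\|_H=\mathcal M+o_\pr(q_T)+o(1)$.} For fixed $h$, the $Y_{t,h}$ fall into two classes of independent variables, according to the parity of $\lceil t/h\rceil$. Each has norm above $\tau$ with probability at most $T^{-1-c}$. So $2n$ or more of them do with probability at most $2T^{-cn}$. Fix $n>1/c$. With high probability, every $A_h$ then has fewer than $2n$ nonzero summands.

Next, let $\delta>0$ and $z=\delta^\kappa THv$. With high probability, $\max_t\xi_t\le T\log T$. By \eqref{eq:prod}, the probability that this holds and that some lag $h\le H$ has two products $\xi_t\xi_{t+h}>z$ is at most
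\[
CHT^2(\log z/z)^2+CHT\cdot T\log T/z^2\le C_\delta\log^2T/H\to0 .
\]
So with high probability, for every $h\le H$, all but one of the summands of $A_h$ have norm at most $\delta q_T$. The $t$th summand has norm $T^{-1/2}\sqrt{1-t/T}\,(\|Y_{t,h}\|-\tau)_+$. Hence $|\,\|A\|_H-\mathcal M|\le2n\delta q_T+\tau/\sqrt T$, which proves the claim.

\emph{Step 2: if $H/T\to0$, then $\mathcal M/q_T\convw\mathcal Y$.} Here $v\to\infty$. Fix $x>0$, and put $z=x^\kappa THv$, $u=T\sqrt v$, $w_t=(1-t/T)^{\kappa/2}$ and $\gamma_t=\gamma(t/T)$. With high probability $\max_t\xi_t\le u$. In that case $\mathcal M\le xq_T$ holds if and only if none of the events
\[
E_{t,s}=\{w_t\xi_t\xi_s>z,\ \xi_t\le u,\ \xi_s\le u\},\qquad0<s-t\le H,
\]
occurs. Condition on $\xi_t$, use $z/u\to\infty$, and integrate by parts. Uniformly in $t$ and $s$, this gives
\begin{align*}
\pr(E_{t,s})&=\frac{w_t}z\Big\{(\gamma_s+o(1))\,\ex\Big[\xi_t\id\Big\{\frac z{w_tu}<\xi_t\le u\Big\}\Big]+O(1)\Big\}\\
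&=\frac{w_t}z\Big\{(\gamma_s\gamma_t+o(1))\log_+\frac{w_tu^2}z+O(1)\Big\}=\frac vz\{w_t\gamma_t^2+o(1)\}.
\end{align*}
The last step uses $u^2/z=x^{-\kappa}T/H$ and the boundedness of $w\log w$ on $(0,1]$. Thus $\sum\pr(E_{t,s})\to-\log\pr(\mathcal Y\le x)$.

Call two events neighbours if they share a time index. Each event is independent of the family of its non-neighbours. By Theorem~1 of \citet{agg}, the probability that no event occurs differs from $\exp\{-\sum\pr(E_{t,s})\}$ by at most $b_1+b_2$. Here $b_1$ is the sum of $\pr(E)\pr(E')$ over all pairs of neighbours, and $b_2$ is the sum of $\pr(E\cap E')$ over pairs of distinct neighbours. There are at most $4TH^2$ such pairs. So $b_1\le CTH^2(v/z)^2\to0$ and, by \eqref{eq:prod}, $b_2\le CTH^2u/z^2=O(v^{-3/2})\to0$.

\emph{Step 3: if $H/T\to y>0$, then $T^{1/2-2/\kappa}\mathcal M$ has the limit in \textup{(iv)}.} Let $\delta>0$. By the Poisson limit theorem for independent rare events, the points $(t/T,T^{-1/\kappa}\|X_t\|)$ with second coordinate above $\delta$ converge in distribution to the corresponding part of the Poisson process. Almost surely, no two Poisson points have time difference $0$ or $y$. So the maximum over pairs of these points converges by the continuous mapping theorem. All other pairs contribute at most $\delta T^{-1/\kappa}\max_t\|X_t\|=\delta\,O_\pr(1)$, and likewise in the limit. Let $\delta\to0$. The limit is almost surely positive and finite.

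\emph{Step 4: conclusion.} We have $L\asymp\log T$ and
\[
(q_T/\sqrt{\log T})^\kappa=(H/H_T^*)\,v/\log T.
\]
In case (i) this tends to zero. Steps 1 and 2 give $\|A\|_H=o_\pr(\sqrt L)$, and Corollary~\ref{cor:gauss}(ii) applies.

In cases (iii) and (iv) it tends to infinity, because $H\log(eT/H)$ increases in $H\le T$. Then $|\Zc_{H,T}-\|A\|_H|\le\|G\|_H=o_\pr(q_T)$, and the claims follow from Steps 1--3 and Theorem~\ref{thm:main}.

In case (ii) it tends to $c_0(2-\kappa/2)$, while $2\lambda_TL\sim(\kappa-2)\lambda(0)\log T$. By \eqref{eq:prod}, $\ex|\Ec|\le CTH\tau^{-\kappa}\log T$, which is bounded by a power of $\log T$. Since $G$ is independent of $\Ec$, (F3) gives
\[
\big|\Zc_{H,T}-\max(\|G\|_H,\|A\|_H)\big|\le\max_{h\in\Ec}\|G_h\|=O_\pr(\sqrt{\log\log T}),
\]
where an empty maximum is zero. Now combine \eqref{eq:lln}, Steps 1 and 2, and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
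We omit the index of the replicate where possible, and put $\hat F_h=T^{-1/2}\sum_t\omega_t\otimes V_{t,h}$.

\emph{Step 1: reduction to $\hat F$.} By \eqref{eq:bar}, we may replace $Y$ by $\bar Y$ in $\hat B$. Write $\psi_\tau(\bar Y_{t,h})=V_{t,h}+D_{t,h}+n_{t,h}$ with $n_{t,h}=\ex\psi_\tau(\bar Y_{t,h})$. Since $|\omega_t|_2\le1$, (F3) gives $\ex\max_t\|\omega_t\|\le C\sqrt{\log T}$. By \eqref{eq:mid}, applied conditionally on the multipliers, the terms $D_{t,h}$ contribute $O(\log^{-3/2}T)$. The element $T^{-1/2}\sum_t\omega_t\otimes n_{t,h}$ is centred Gaussian, with second moment at most $m\max_t\|n_{t,h}\|^2$. Therefore, whether or not the null hypothesis holds,
\begin{equation}\label{eq:bootred}
\ex\|\hat B-\hat F\|_H\le C\log^{-3/2}T+C\sqrt{m\log T}\max_{h\le H}\max_t\|n_{t,h}\|.
\end{equation}
Under $\bar H_0^{(H)}$, \eqref{eq:bias} and \eqref{eq:bar} give $\|n_{t,h}\|\le C(\tau^{1-p}+\log T/T)\le CT^{-1/2}$. The right-hand side of \eqref{eq:bootred} is then $o(1/\log T)$.

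\emph{Step 2: the conditional covariance.} Given the innovations, $\hat F$ is centred Gaussian with covariance blocks
\[
\hat\Lambda_{hk}=\frac1{Tm}\sum_{i=1}^T(e_{i/T}\otimes S_{i,h})(e_{i/T}\otimes S_{i,k})^*,\qquad S_{i,h}=\sum_{t=i}^{(i+m-1)\wedge(T-h)}V_{t,h}.
\]
By (F1), $|S_{i,h}|_q\le C_q\ell^{3/2}\tau_0\sqrt m$. For fixed $j$ and $h$, the norms $\|S_{i,h}-S_{i,h}^{[j]}\|$ have deterministic bounds whose sum over $i$ is at most $4\ell\tau_0m$. So the trace norm of $\hat\Lambda_{hk}-\hat\Lambda_{hk}^{[j]}$ is at most $C_q\ell^{5/2}\tau_0^2\sqrt m/T$ in $L^q$. Another application of (F1), with $q=20/\vartheta$, gives
\[
\ex\Delta(\hat\Lambda-\ex\hat\Lambda)\le CT^{2/q}\ell^{5/2}\tau_0^2\sqrt{m/T}\le C\ell^{5/2}T^{-\vartheta/5}.
\]
Next,
\[
\ex\hat\Lambda_{hk}-\cov(F_h,F_k)=\frac1T\sum_{t,s}\big(\ex[\omega_t\omega_s^*]-e_{t/T}e_{s/T}^*\big)\otimes\cov(V_{t,h},V_{s,k}).
\]
Both factors are bounded in trace norm. For each $t$, at most $8\ell$ values of $s$ contribute, and vice versa. The terms with $t\wedge s<m$ thus give $O(\ell m/T)$. For the remaining terms with $|t-s|<2\ell$, we have $\ex[\omega_t\omega_s^*]=m^{-1}\sum_{i=(t\vee s)-m+1}^{t\wedge s}e_{i/T}e_{i/T}^*$, so the first factor is $O(\ell/m+\sqrt{m/T})$.

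Now let $s\ge t+2\ell$; the case $t\ge s+2\ell$ is symmetric. If $h<\ell$, then $V_{t,h}$ and $V_{s,k}$ are independent. If $h\ge\ell$, then $X_t^{\langle\ell\rangle}\otimes X_{t+h}^{\langle\ell\rangle}$ is centred and bounded in $L^p$, hence within $C\tau_0^{1-p/2}$ of $V_{t,h}$ in $L^2$. It has conditional mean zero given $(\eps_i)_{i>t}$, and these innovations determine $V_{s,k}$. So the second factor is $O(\tau_0^{1-p/2})$. Together with Lemma~\ref{lem:red}(b), we have shown that
\begin{equation}\label{eq:bootcov}
\ex\Delta(\hat\Lambda-\cov G)\le CT^{-c}.
\end{equation}

\emph{Step 3: replacement.} By Lemma~\ref{lem:red}(a), Step 1 and \eqref{eq:moll}, it suffices to compare
\[
\ex g\big(\Phi(F+\bar A),\Phi(\hat F^{(1)}+\bar A),\dots,\Phi(\hat F^{(K)}+\bar A)\big)
\]
with the same expression for $G^{(0)},\dots,G^{(K)}$. Conditionally on the innovations, replace the $\hat F^{(k)}$ by the $G^{(k)}$ one at a time. By Lemma~\ref{lem:smooth}(b), applied to the respective argument of $g$, and by \eqref{eq:bootcov}, each replacement costs $O(\beta^2T^{-c})$. Then condition on $G^{(k)}=y^k$ for $k=1,\dots,K$, and replace $F$ by $G^{(0)}$ using Proposition~\ref{prop:key}.
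\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Let $p_T$ be the conditional expectation of $\hat p_T$ given the data and $U_0$. Then $\ex(\hat p_T-p_T)^2\le1/K_T\to0$. For fixed $K$, the function
\[
g_0(z_0,\dots,z_K)=\pr(z_k+U_k\ge z_0+U_0\text{ for }k=1,\dots,K)
\]
is bounded and Lipschitz, and $\ex p_T^K=\ex g_0\big(\log T\cdot(\Sb_{H,T},\Sb_{H,T}^{(1)},\dots,\Sb_{H,T}^{(K)})\big)$. The variables $\log T\cdot\Zc_{H,T}^{(k)}+U_k$, $k=0,\dots,K$, are exchangeable and almost surely distinct. Under $\bar H_0^{(H)}$, Theorem~\ref{thm:boot} therefore gives $\ex p_T^K\to1/(K+1)$ for every $K$. So $p_T$ and $\hat p_T$ are asymptotically uniform on $[0,1]$.

If $M_h\ne0$ for a fixed $h\le H$, then $\Sb_{H,T}\ge\sqrt T(\|M_h\|-o_\pr(1))$. Lemma~\ref{lem:max}, applied conditionally on the multipliers, gives $\ex\|\hat F\|_H\le C\log^4T$. Since the $n_{t,h}$ are bounded, \eqref{eq:bootred}, \eqref{eq:m} and Lemma~\ref{lem:red}(c) yield $\Sb_{H,T}^{(1)}=o_\pr(\sqrt T)$. Hence $\ex\hat p_T\to0$.
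\end{proof}

\begin{thebibliography}{99}

\bibitem[Arratia et~al.(1989)]{agg}
Arratia, R., L. Goldstein and L. Gordon (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17, 9--25.

\bibitem[Asmussen and Rosi\'nski(2001)]{ar}
Asmussen, S. and J. Rosi\'nski (2001). Approximations of small jumps of L\'evy processes with a view towards simulation. \emph{J. Appl. Probab.} 38, 482--493.

\bibitem[Bagchi et~al.(2018)]{bcd}
Bagchi, P., V. Characiejus and H. Dette (2018). A simple test for white noise in functional time series. \emph{J. Time Series Anal.} 39, 54--74.

\bibitem[Bai et~al.(2025)]{bdw}
Bai, L., H. Dette and W. Wu (2025). A portmanteau test for multivariate non-stationary functional time series with an increasing number of lags. arXiv:2501.00118.

\bibitem[B\"ucher et~al.(2020)]{bdh}
B\"ucher, A., H. Dette and F. Heinrichs (2020). A Portmanteau-type test for detecting serial correlation in locally stationary functional time series. arXiv:2009.07312.

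\bibitem[Burkholder(1988)]{burk}
Burkholder, D.~L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 75--94.

\bibitem[Cavaliere et~al.(2013)]{cgt}
Cavaliere, G., I. Georgiev and A.~M.~R. Taylor (2013). Wild bootstrap of the sample mean in the infinite variance case. \emph{Econometric Rev.} 32, 204--219.

\bibitem[Chang et~al.(2026)]{cjqy}
Chang, J., Q. Jiang, X. Qiao and L. Yang (2026). Testing for functional white noise in high dimensions. arXiv:2607.20877.

\bibitem[Characiejus and Rice(2020)]{cr}
Characiejus, V. and G. Rice (2020). A general white noise test based on kernel lag-window estimates of the spectral density operator. \emph{Econom. Stat.} 13, 175--196.

\bibitem[Chatterjee(2008)]{chat}
Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} 36, 1584--1610.

\bibitem[Chernozhukov et~al.(2013)]{cck}
Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.

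\bibitem[Cont(2001)]{cont}
Cont, R. (2001). Empirical properties of asset returns: stylized facts and statistical issues. \emph{Quant. Finance} 1, 223--236.

\bibitem[Davis and Resnick(1986)]{dr}
Davis, R. and S. Resnick (1986). Limit theory for the sample covariance and correlation functions of moving averages. \emph{Ann. Statist.} 14, 533--558.

\bibitem[Gabrys and Kokoszka(2007)]{gk}
Gabrys, R. and P. Kokoszka (2007). Portmanteau test of independence for functional observations. \emph{J. Amer. Statist. Assoc.} 102, 1338--1348.

\bibitem[Hill and Motegi(2020)]{hm}
Hill, J.~B. and K. Motegi (2020). A max-correlation white noise test for weakly dependent time series. \emph{Econometric Theory} 36, 907--960.

\bibitem[Horv\'ath et~al.(2013)]{hhr}
Horv\'ath, L., M. Hu\v{s}kov\'a and G. Rice (2013). Test of independence for functional data. \emph{J. Multivariate Anal.} 117, 100--119.

\bibitem[Kock and Preinerstorfer(2024)]{kp}
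Kock, A.~B. and D. Preinerstorfer (2024). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. \emph{Statist. Probab. Lett.} 211.

\bibitem[Kokoszka et~al.(2017)]{krs}
Kokoszka, P., G. Rice and H.~L. Shang (2017). Inference for the autocovariance of a functional time series under conditional heteroscedasticity. \emph{J. Multivariate Anal.} 162, 32--50.

\bibitem[Pinelis(1994)]{pin}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

\bibitem[Wu(2005)]{wu}
Wu, W.~B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

\bibitem[Xiao and Wu(2011)]{xw}
Xiao, H. and W.~B. Wu (2011). Asymptotic inference of autocovariances of stationary processes. arXiv:1105.3423.

\bibitem[Zhang and Wu(2017)]{zw}
Zhang, D. and W.~B. Wu (2017). Gaussian approximation for high dimensional time series. \emph{Ann. Statist.} 45, 1895--1919.

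\bibitem[Zhang(2016)]{zhang}
Zhang, X. (2016). White noise testing and model diagnostic checking for functional time series. \emph{J. Econometrics} 194, 76--95.

\end{thebibliography}

\end{document}
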